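\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}

\begin{document}

\title[Spectral Mean and Covariance Estimation]{A Short Proof of the Rates for Spectrally Regularized Mean and Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gupta and Sriperumbudur obtained convergence rates for spectrally regularized estimators of the mean and covariance functions of discretely observed functional data. We derive both rates from two elementary lemmas, a deterministic inequality and a variance bound. One argument covers both targets, every source exponent, every weighting scheme and the effect of estimating the mean. Its tools are the spectral theorem and the inequalities of Cauchy--Schwarz, Bessel and Markov. We make explicit two conditions used in the original proofs, and show by example that neither can be omitted. We also give a short common proof of the minimax lower bounds.
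\end{abstract}

\maketitle

\section{Introduction}
In functional data analysis, the first two moments of a random curve usually have to be recovered from a few noisy values of each sample path. Let $X$ be a square integrable process on a compact set $T\subset\mathbb R$ of Lebesgue measure one, with mean function $\mu_0$ and covariance function $C_0$. The data are
\begin{equation}\label{model}
Y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad 1\le j\le m_i,\quad 1\le i\le n.
\end{equation}
Here the $X_i$ are copies of $X$, the $t_{ij}$ are uniform on $T$, and the $\epsilon_{ij}$ have a common law with mean zero and variance $\sigma_0^2<\infty$. All these random elements are independent.

\medskip
\textbf{Existing works.}
Cai and Yuan \cite{CYcov,CYmean} studied Tikhonov estimators of $\mu_0$ and $C_0$ in a reproducing kernel Hilbert space (RKHS) containing the sample paths. Gupta and Sriperumbudur \cite{GS} extended this theory to general spectral regularization, general weights, and H\"older source conditions on the targets alone. Their main results are the upper bounds \cite[Theorems 2.3 and 3.7]{GS}, and theirs is the only proof of these bounds that we know. It treats four cases: mean or covariance, with source exponent above or below $1/2$. It relies on a transfer of the estimators to $L^2$, seven probabilistic lemmas, a telescoping identity for powers of resolvents, and a separate expansion for the estimated mean.

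For independent regression pairs, spectral regularization is well understood \cite{BPR,BM,LC}, including misspecified targets under an embedding condition \cite{FS,ZLL}. Finer, instance-wise bounds have recently been obtained by contour integration \cite{LLS} and by Schur multipliers \cite{KFBLW}. These results do not apply directly to \eqref{model}, where observations on the same curve are dependent.

Several of our ingredients come from earlier work. The decomposition into a noise term and a residual term is standard \cite{BPR}. Spectral truncation of the target appears in \cite{Cap}. Comparing the empirical and population operators at an enlarged regularization parameter is a device used in \cite{LC}. Our residual estimate is a weighted form of the classical argument that Lipschitz functions are Lipschitz in Hilbert--Schmidt norm; see \cite{Kit}. Sorting covariances by shared indices goes back to Hoeffding \cite{Hoe} and is also done in \cite{GS}. We prove everything that we need from these ideas.

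\subsection{Contributions}
The complete proof of both upper bounds consists of Sections~\ref{sec:common}--\ref{sec:pfcov} and Appendix~\ref{app:main}. Items (i)--(iii) explain why it is short.

\emph{(i)} A single random variable $W$, which measures how far the population eigenfunctions are from being empirical eigenfunctions, controls the empirical operator. We dominate the residual function by a smooth envelope and apply the scalar mean value theorem. No distinction between rough and smooth targets is needed, nor any inequality for operator powers (Lemma~\ref{lem:det}).

\emph{(ii)} Only one variance is computed (Lemma~\ref{lem:var}). With the data as responses it bounds the noise. With the eigenfunctions as responses it bounds $W$.

\emph{(iii)} An error $\Delta$ in the mean changes the regression function of the cross-products from $C_0$ to $C_0+\Delta\otimes\Delta$. Our bound allows a perturbed regression function (Proposition~\ref{prop:common}), so the estimated mean needs no separate analysis.

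\emph{(iv)} The proofs in \cite{GS} use two conditions that are not repeated in the theorem statements. The regularization parameter must exceed a threshold \cite[Lemmas A.4 and B.4]{GS}, and the preliminary mean estimator must be bounded \cite[Section 4.4, Term-3a]{GS}. We prove bounds that hold without either condition and reduce to those of \cite{GS} under them. Appendix~\ref{app:ex} shows that the reduced bounds are false if either condition is deleted.

\subsection{Organization}
Sections~\ref{sec:mean} and~\ref{sec:cov} state the results for the mean and the covariance, and Section~\ref{sec:proofs} proves them. The two lemmas are in Appendix~\ref{app:main} and the example is in Appendix~\ref{app:ex}.

\subsection{Definitions and Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(T)$ or $L^2(T^2)$, and $\|\cdot\|_\infty$ for the essential supremum. Put $m^{\underline q}=m(m-1)\cdots(m-q+1)$ and, for weights $w=(w_i)$,
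\[
S_q(w)=\frac1{n^2}\sum_{i=1}^n w_i^2\,m_i^{\underline q}.
\]
The arithmetic and harmonic means of the $m_i$ are $m_A$ and $m_H$. We write $\chi\lesssim\chi'$ if $\chi\le c\chi'$ for a constant $c$, and $\chi\lesssim_p\chi'$ if for each $\delta>0$ there is a constant $c_\delta$ with $\mathbb P(\chi\le c_\delta\chi')\ge1-\delta$. Constants never depend on $n$, the $m_i$, the weights or the regularization parameters.

\section{Mean Estimation}\label{sec:mean}
Let $k$ be a continuous reproducing kernel on $T$, and write $k_t=k(t,\cdot)$. Let $\Lambda_1$ be its integral operator on $L^2(T)$, with positive eigenvalues $\tau_1\ge\tau_2\ge\cdots$ and continuous orthonormal eigenfunctions $\psi_1,\psi_2,\dots$. For weights $w_i\ge0$ with $\frac1n\sum_iw_im_i=1$, the estimator of \cite{GS} is
\[
\hat\mu_\lambda=g_\lambda\Big(\frac1n\sum_{i,j}w_i\,k_{t_{ij}}\otimes k_{t_{ij}}\Big)\,\frac1n\sum_{i,j}w_iY_{ij}k_{t_{ij}},
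\]
where the operator acts on the RKHS of $k$. Here $a$ is an upper bound for the kernel, and $g_\lambda:[0,a]\to\mathbb R$, $0<\lambda\le a$, is a regularization family of qualification $\nu\in(0,\infty]$. With $r_\lambda(x)=1-xg_\lambda(x)$, this means that for each finite $p\in[0,\nu]$,
\begin{equation}\label{filter}
(x+\lambda)|g_\lambda(x)|\lesssim1,\qquad (x+\lambda)^p|r_\lambda(x)|\lesssim\lambda^p,\qquad 0\le x\le a.
\end{equation}
These are the conditions \cite[(2.5), (2.6)]{GS}, as one sees by treating $x\le\lambda$ and $x>\lambda$ separately. The value $g_\lambda(0)$ does not affect the estimator and may be set to zero.

Fix $\alpha>0$, and put $r=\min\{\alpha,\nu\}$ and $\theta=\min\{\alpha,\frac12\}$.

\begin{assumption}\label{as:src}
$\mu_0=\Lambda_1^\alpha h$ with $\|h\|\le R$.
\end{assumption}
\begin{assumption}\label{as:mom}
$\sup_t\E X(t)^2<\infty$.
\end{assumption}
\begin{assumption}\label{as:eig}
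$\tau_\ell\lesssim \ell^{-b}$ for some $b>1$.
\end{assumption}
\begin{assumption}\label{as:emb}
$\sum_\ell\tau_\ell^{2\theta}\psi_\ell(t)^2\le Z^2$ for some constant $Z$ and almost every $t$.
\end{assumption}

\begin{remark}
The hypotheses of \cite[Theorem 2.3]{GS} imply these assumptions. For $\alpha\ge\frac12$, Assumption~\ref{as:emb} is automatic, because the sum is at most $k(t,t)$. For $\alpha<\frac12$, the embedding condition of \cite{GS} reads $\|\sum_\ell c_\ell\tau_\ell^\alpha\psi_\ell\|_\infty\le Z\|c\|_{\ell^2}$. Assumption~\ref{as:emb} follows by taking the supremum over the countably many finitely supported rational $c$ in the unit ball.
\end{remark}

The first main result is proved in Section~\ref{sec:pfmean}.

\begin{theorem}\label{thm:mean}
Suppose Assumptions~\ref{as:src}--\ref{as:emb} hold, and let $s_1=(S_1(w)\lambda^{-1/b})^{1/2}$. For all $\lambda\in(0,a]$,
\[
\|\hat\mu_\lambda-\mu_0\|\lesssim_p\big(1+s_1\lambda^{-\theta}\big)^{1/\theta}\big(S_2(w)^{1/2}+s_1+\lambda^r\big).
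\]
In particular, if $s_1\lesssim\lambda^\theta$, then
\begin{equation}\label{meanrate}
\|\hat\mu_\lambda-\mu_0\|\lesssim_p S_2(w)^{1/2}+S_1(w)^{1/2}\lambda^{-\frac1{2b}}+\lambda^r.
\end{equation}
If also $S_2(w)^{1/2}\lesssim\lambda^\theta$, then $\|\hat\mu_\lambda\|_\infty\lesssim_p1$.
\end{theorem}

\begin{remark}\label{rem:tune}
(i) The bound \eqref{meanrate} contains both cases of \cite[Theorem 2.3]{GS}. The condition $s_1\lesssim\lambda^\theta$ says that $\lambda\gtrsim S_1(w)^{b/(1+2\theta b)}$. This is the threshold of \cite[Lemma A.4]{GS}, with $\gg$ relaxed to $\gtrsim$.

(ii) The choice $\lambda\asymp S_1(w)^{b/(1+2rb)}$ gives $s_1\asymp\lambda^r$. If $\nu\ge\frac12$, then $r\ge\theta$, so the condition holds and the rate is $S_2(w)^{1/2}+S_1(w)^{rb/(1+2rb)}$. For the subject weights $w_i=1/m_i$ we have $S_1(w)=1/(nm_H)$ and $S_2(w)\le1/n$. For the observation weights $w_i=1/m_A$ we have $S_1(w)=1/(nm_A)$.

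(iii) For $\nu\ge\frac12$, the choice $\lambda\asymp\max\{S_1(w)^{b/(1+2rb)},S_2(w)^{1/(2r)}\}$ gives the same rate together with $\|\hat\mu_\lambda\|_\infty\lesssim_p1$, for arbitrary $m_i$ and $w_i$.
\end{remark}

The corresponding lower bound is \cite[Theorem 2.7]{GS}. We prove it in Section~\ref{sec:pflower}. Call $X$ \emph{regular} if it satisfies Assumption~\ref{as:mom} and $\E\chi^4\le3(\E\chi^2)^2$ for every $\chi$ of the form $X(t)$ or $\langle X,f\rangle$. Regular processes satisfy all the moment conditions of \cite{GS}.

\begin{theorem}\label{thm:meanlower}
Suppose $\tau_\ell\asymp\ell^{-b}$ and the errors are Gaussian with $\sigma_0>0$. With the supremum taken over regular processes satisfying Assumption~\ref{as:src},
\[
\lim_{\delta\to0}\,\inf_n\,\inf_{\hat\mu}\,\sup_X\,\mathbb P\Big\{\|\hat\mu-\mu_0\|\ge\delta\Big(n^{-1/2}+(nm_A)^{-\frac{\alpha b}{1+2\alpha b}}\Big)\Big\}=1.
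\]
\end{theorem}

\section{Covariance Estimation}\label{sec:cov}
As in \cite{GS}, let $\hat\mu_\eta$ be a mean estimator computed from an independent sample. The kernel $k$ and the family $g_\lambda$ of this section may differ from those used for $\hat\mu_\eta$. We denote the new exponents by $\alpha_1,b_1,\nu_1$, and put $r_1=\min\{\alpha_1,\nu_1\}$ and $\theta_1=\min\{\alpha_1,\frac12\}$.

Let $K((s,t),(s',t'))=k(s,s')k(t,t')$, with integral operator $\Lambda_2$, and write $K_{ijj'}=K((t_{ij},t_{ij'}),\cdot)$. For weights $v_i\ge0$ with $\frac1n\sum_iv_im_i^{\underline2}=1$, the estimator is
\[
\hat C_{\eta,\lambda}=g_\lambda\Big(\frac1n\sum_{i,\,j\ne j'}v_iK_{ijj'}\otimes K_{ijj'}\Big)\,\frac1n\sum_{i,\,j\ne j'}v_i\tilde Y_{ij}\tilde Y_{ij'}K_{ijj'},
\]
where $\tilde Y_{ij}=Y_{ij}-\hat\mu_\eta(t_{ij})$.

\begin{assumption}\label{as:csrc}
$C_0=\Lambda_2^{\alpha_1}H$ with $\|H\|\le R_1$.
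\end{assumption}
\begin{assumption}\label{as:cmom}
$\sup_t\E X(t)^4<\infty$.
\end{assumption}
\begin{assumption}\label{as:cker}
The kernel $k$ satisfies Assumptions~\ref{as:eig} and~\ref{as:emb} with $b_1$ and $\theta_1$.
\end{assumption}

The second main result is proved in Section~\ref{sec:pfcov}.

\begin{theorem}\label{thm:cov}
Suppose Assumptions~\ref{as:csrc}--\ref{as:cker} hold, and let
\[
s_2=\sqrt{S_2(v)\lambda^{-1/b_1}\log(e+1/\lambda)}+\sqrt{S_3(v)\lambda^{-1/b_1}}.
\]
For all $\eta$ and all $\lambda\in(0,a]$,
\begin{multline*}
\|\hat C_{\eta,\lambda}-C_0\|\lesssim_p\big(1+s_2\lambda^{-\theta_1}\big)^{1/\theta_1}\\
\times\Big(\|\hat\mu_\eta-\mu_0\|^2+(1+\|\hat\mu_\eta\|_\infty)^2\big(S_4(v)^{1/2}+s_2\big)+\lambda^{r_1}\Big).
\end{multline*}
In particular, if $s_2\lesssim\lambda^{\theta_1}$ and $\|\hat\mu_\eta\|_\infty\lesssim_p1$, then
\begin{equation}\label{covrate}
\|\hat C_{\eta,\lambda}-C_0\|\lesssim_p\|\hat\mu_\eta-\mu_0\|^2+S_4(v)^{1/2}+s_2+\lambda^{r_1}.
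\end{equation}
\end{theorem}

\begin{remark}
Since $\log(e+1/\lambda)\asymp\log(1/\lambda)$ for $\lambda\le\frac12$, the bound \eqref{covrate} contains both cases of \cite[Theorem 3.7]{GS}. The condition $s_2\lesssim\lambda^{\theta_1}$ is the threshold of \cite[Lemma B.4]{GS}, again with $\gg$ relaxed to $\gtrsim$. By Remark~\ref{rem:tune}(iii), boundedness of $\hat\mu_\eta$ can be arranged at no cost in rate. The fourth-moment condition on $\langle X,f\rangle$ assumed in \cite{GS} is not needed.
\end{remark}

The next result is \cite[Theorem 3.15]{GS}. It is also proved in Section~\ref{sec:pflower}.

\begin{theorem}\label{thm:covlower}
Suppose $\tau_\ell\asymp\ell^{-b_1}$ and the errors are Gaussian with $\sigma_0>0$. With the supremum taken over centered regular processes satisfying Assumption~\ref{as:csrc},
\[
\lim_{\delta\to0}\,\inf_n\,\inf_{\hat C}\,\sup_X\,\mathbb P\Big\{\|\hat C-C_0\|\ge\delta\Big(n^{-1/2}+(nm_A)^{-\frac{\alpha_1b_1}{1+2\alpha_1b_1}}\Big)\Big\}=1.
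\]
\end{theorem}

\section{Proofs}\label{sec:proofs}
Both estimators are kernel regressions on $T^d$, with $d=1$ for the mean and $d=2$ for the covariance. We treat them together, writing $v_i$ for the weights, $S_q$ for $S_q(v)$, and $\alpha,b,r,\theta,R$ for the parameters in either case.

\subsection{A common bound}\label{sec:common}
For $d=1$ put $K=k$. For $d=2$ let $\ell=(\beta,\beta')$ run over pairs, with $\tau_\ell=\tau_\beta\tau_{\beta'}$ and $\psi_\ell=\psi_\beta\otimes\psi_{\beta'}$. In both cases
\begin{equation}\label{emb}
\sum_\ell\tau_\ell^{2\theta}\psi_\ell(x)^2\le Z^{2d}\qquad\text{for almost every }x\in T^d.
\end{equation}
The functions $\sqrt{\tau_\ell}\,\psi_\ell$ are orthonormal in the RKHS of $K$. By Mercer's theorem their closed span $\HH$ contains $K_x=K(x,\cdot)$ for almost every $x$, so we may work in $\HH$.

For the $i$th curve, let $J$ run over the $m_i^{\underline d}$ ordered $d$-tuples of distinct indices in $\{1,\dots,m_i\}$. Let $t_{iJ}$ and $\epsilon_{iJ}$ be the corresponding tuples of locations and errors. A \emph{response} is a real function $z(X,x,\epsilon)$ of a curve, a point of $T^d$ and $d$ errors. Define
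\begin{gather*}
\hat A=\frac1n\sum_{i,J}v_i\,K_{t_{iJ}}\otimes K_{t_{iJ}},\qquad
V=\frac1n\sum_{i,J}v_i\,z(X_i,t_{iJ},\epsilon_{iJ})K_{t_{iJ}},\\
F(x)=\E[z(X,x,\epsilon)\mid X],\qquad f(x)=\E F(x),\qquad q(x)=\E\, z(X,x,\epsilon)^2.
\end{gather*}
By the normalization of the weights, $\E V=\int f(x)K_x\,dx$ and $A:=\E\hat A=\int K_x\otimes K_x\,dx$. Thus $A\psi_\ell=\tau_\ell\psi_\ell$.

Put $p_\ell=\tau_\ell/(\tau_\ell+\lambda)$. For $y=\sum_\ell y_\ell\psi_\ell\in\HH$ we use the norms
\begin{align*}
|y|_+^2&=\|(A+\lambda)^{1/2}y\|_\HH^2=\sum_\ell(1+\lambda/\tau_\ell)\,y_\ell^2\ \ge\ \|y\|^2,\\
|y|_-^2&=\|(A+\lambda)^{-1/2}y\|_\HH^2=\sum_\ell p_\ell\langle y,\psi_\ell\rangle_\HH^2,
\end{align*}
and $\|y\|_\theta^2=\sum_\ell\tau_\ell^{-2\theta}y_\ell^2$. Since $(\rho/\tau_\ell)^{2\theta}\le1+\rho/\tau_\ell$,
\begin{equation}\label{interp}
\|y\|_\theta\le\rho^{-\theta}\|(A+\rho)^{1/2}y\|_\HH\qquad\text{for every }\rho>0.
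\end{equation}
The target is $f_0=\sum_\ell\tau_\ell^\alpha h_\ell\psi_\ell$ with $\sum_\ell h_\ell^2\le R^2$. It need not equal $f$. Its truncation $u=\sum_{\tau_\ell\ge\lambda}\tau_\ell^\alpha h_\ell\psi_\ell$ is a finite sum, and
\begin{equation}\label{trunc}
\|f_0-u\|\le R\lambda^\alpha\lesssim\lambda^r,\qquad \|u\|_\theta\lesssim1.
\end{equation}
Finally, let
\[
W^2=\sum_\ell\tau_\ell^{2\theta}\,|(\hat A-A)\psi_\ell|_-^2.
\]

\begin{prop}\label{prop:common}
If $q\le M^2$ almost everywhere, with $M\ge1$, then both $|g_\lambda(\hat A)V-u|_+$ and $\|g_\lambda(\hat A)V-f_0\|$ are
\[
\lesssim_p\big(1+s_d\lambda^{-\theta}\big)^{1/\theta}\Big(\|f-f_0\|+M\big(S_{2d}^{1/2}+s_d\big)+\lambda^r\Big).
\]
The constants do not depend on $z$ or $M$.
\end{prop}

\begin{proof}
Lemma~\ref{lem:var} provides a function $\omega\ge0$ with $\int\omega\lesssim s_d^2$ such that, for every response with bounded $q$,
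\begin{equation}\label{var}
\E|V-\E V|_-^2\le S_{2d}\,\E\|F-f\|^2+\int q\,\omega.
\end{equation}
As $\E\|F-f\|^2\le\int q$, the given response satisfies $\E|V-\E V|_-^2\lesssim M^2(S_{2d}+s_d^2)$. The response $\psi_\ell(x)$ has $V=\hat A\psi_\ell$, $F=f$ and $q=\psi_\ell^2$. Applying \eqref{var} to it and summing with \eqref{emb} gives
\[
\E W^2\le\int\sum_\ell\tau_\ell^{2\theta}\psi_\ell^2\,\omega\lesssim s_d^2.
\]
For the given response, Bessel's inequality yields
\[
|\E V-Au|_-^2=\sum_\ell p_\ell\langle f-u,\psi_\ell\rangle^2\le\|f-u\|^2.
\]
By Markov's inequality and \eqref{trunc}, we therefore have
\[
W\lesssim_p s_d,\qquad |V-Au|_-\lesssim_p\|f-f_0\|+M\big(S_{2d}^{1/2}+s_d\big)+\lambda^r.
\]
Lemma~\ref{lem:det} now gives the first bound. The second follows from $\|\cdot\|\le|\cdot|_+$ and \eqref{trunc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}\label{sec:pfmean}
Take $d=1$ and $z=X(x)+\epsilon$. Then $g_\lambda(\hat A)V=\hat\mu_\lambda$ and $f=f_0=\mu_0$, and $q(x)=\E X(x)^2+\sigma_0^2$ is bounded. Proposition~\ref{prop:common} gives the $L^2$ bounds. It also gives the last assertion, because Cauchy--Schwarz and \eqref{emb}--\eqref{trunc} show that
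\[
\|\hat\mu_\lambda\|_\infty\le Z\|\hat\mu_\lambda\|_\theta\lesssim1+\lambda^{-\theta}|\hat\mu_\lambda-u|_+.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}\label{sec:pfcov}
Condition on $\hat\mu_\eta$, and put $\tilde X=X-\hat\mu_\eta$ and $\Delta=\mu_0-\hat\mu_\eta$. Take $d=2$, $f_0=C_0$ and $z=(\tilde X(s)+\epsilon_1)(\tilde X(t)+\epsilon_2)$ at $x=(s,t)$. Then $g_\lambda(\hat A)V=\hat C_{\eta,\lambda}$ and $f=C_0+\Delta\otimes\Delta$, so $\|f-f_0\|=\|\Delta\|^2$. By Cauchy--Schwarz and Assumption~\ref{as:cmom}, almost everywhere
\[
q(s,t)=\E\big[(\tilde X(s)^2+\sigma_0^2)(\tilde X(t)^2+\sigma_0^2)\big]\lesssim(1+\|\hat\mu_\eta\|_\infty)^4.
\]
Proposition~\ref{prop:common} gives the theorem conditionally. Its constants do not depend on $\hat\mu_\eta$, so the theorem holds unconditionally. \qed

\subsection{Proof of Theorems~\ref{thm:meanlower} and~\ref{thm:covlower}}\label{sec:pflower}
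We use Fano's inequality \cite[Section 2.7.1]{Tsy}: if $L\ge2$ laws all have Kullback--Leibler divergence at most $\kappa$ from a common law, then any test among them errs, under one of them, with probability at least $1-(\kappa+\log2)/\log L$.

Consider data laws $P_\xi$ with targets $f_\xi$, indexed by the unit ball of $\mathbb R^D$, such that
\begin{equation}\label{family}
\mathrm{KL}(P_\xi,P_0)\lesssim D,\qquad\|f_\xi-f_{\xi'}\|\gtrsim\varrho\,|\xi-\xi'|.
\end{equation}
By comparison of volumes, for $0<\delta<1$ the ball contains at least $\delta^{-D}$ points at mutual distance at least $\delta$. Hence every estimator has error $\gtrsim\delta\varrho$ with probability $1-O(1/\log(1/\delta))$ under some $P_\xi$. It suffices to obtain \eqref{family} with $\varrho$ of the order of each of the two terms of the rate. All processes below are regular, and satisfy the source condition if the constant $c>0$ is small enough.

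\emph{The nonparametric term.} Let $N=nm_A$, $D=\lceil N^{1/(1+2\alpha b)}\rceil$ and $\varrho=\tau_{D+1}^\alpha\asymp N^{-\alpha b/(1+2\alpha b)}$. Put
\[
y_\xi=c\Big(\psi_1+\varrho\sum_{\beta=1}^D\xi_\beta\psi_{\beta+1}\Big),\qquad\text{so that}\quad\|\Lambda_1^{-\alpha}y_\xi\|^2\le c^2(\tau_1^{-2\alpha}+1).
\]
For the mean take $X=y_\xi$. For the covariance take, as in \cite{GS}, $X=\pm y_\xi$ with a fair sign. Revealing the signs can only increase the divergence, so in both cases it is at most $N\|y_\xi-y_0\|^2/(2\sigma_0^2)\lesssim N\varrho^2\lesssim D$. Separation holds because $\langle y_\xi,\psi_{\beta+1}\rangle=c\varrho\xi_\beta$ and $\langle y_\xi\otimes y_\xi,\psi_1\otimes\psi_{\beta+1}\rangle=c^2\varrho\xi_\beta$.

\emph{The parametric term.} Let $D=1$, $\varrho=n^{-1/2}$ and $G\sim N(0,1)$. Take $X=c(G+\varrho\xi)\psi_1$ for the mean, and $X=c(1+\varrho\xi/2)^{1/2}G\psi_1$ for the covariance. Even if the curves are revealed, the divergence is $\lesssim n\varrho^2=1$. The targets are $c\varrho\xi\psi_1$ and $c^2(1+\varrho\xi/2)\psi_1\otimes\psi_1$, so \eqref{family} holds. \qed

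\appendix
\section{Supplementary Results: Mean and Covariance Estimation}\label{app:main}
We keep the notation of Section~\ref{sec:common}. The first lemma involves no probability.

\begin{lemma}\label{lem:det}
For every $V\in\HH$ and every self-adjoint operator $0\le\hat A\le a$ with $W<\infty$,
\[
|g_\lambda(\hat A)V-u|_+\lesssim\big(1+W\lambda^{-\theta}\big)^{1/\theta}\big(|V-Au|_-+W+\lambda^r\big).
\]
\end{lemma}

\begin{proof}
\emph{Comparing $\hat A$ with $A$.} For $y=\sum_\ell y_\ell\psi_\ell\in\HH$, Cauchy--Schwarz gives
\begin{equation}\label{cs}
|(\hat A-A)y|_-\le\sum_\ell|y_\ell|\,|(\hat A-A)\psi_\ell|_-\le W\|y\|_\theta.
\end{equation}
Define $\rho\ge\lambda$ by $\rho^\theta=\lambda^\theta+2W$. By \eqref{cs} and \eqref{interp},
\[
\langle(A-\hat A)y,y\rangle_\HH\le W\|y\|_\theta\,|y|_+\le\tfrac12\langle(A+\rho)y,y\rangle_\HH.
\]
Hence $A+\lambda\le A+\rho\le2(\hat A+\rho)\le\gamma B$, where
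\[
B=\hat A+\lambda,\qquad\gamma=2\rho/\lambda=2(1+2W\lambda^{-\theta})^{1/\theta}.
\]
So $(A+\lambda)^{1/2}B^{-1/2}$ and its adjoint have norm at most $\sqrt\gamma$. That is,
\begin{equation}\label{compare}
|y|_+\le\sqrt\gamma\,\|B^{1/2}y\|_\HH,\qquad\|B^{-1/2}y\|_\HH\le\sqrt\gamma\,|y|_-.
\end{equation}

\emph{Bounding the residual.} Let $\varphi(x)=\lambda^r(x+\lambda)^{1/2-r}$. By \eqref{filter}, $\sqrt{x+\lambda}\,|r_\lambda(x)|\lesssim\varphi(x)$. The derivative of $\varphi$ with respect to the variable $\sqrt{x+\lambda}$ is $(1-2r)\lambda^r(x+\lambda)^{-r}$, which is at most $|1-2r|$ in absolute value. So for $x,\tau\ge0$,
\[
|\varphi(x)-\varphi(\tau)|\lesssim\big|\sqrt{x+\lambda}-\sqrt{\tau+\lambda}\big|\le\frac{|x-\tau|}{\sqrt{x+\lambda}}.
\]
Fix $\tau=\tau_\ell$ and apply the spectral theorem for $\hat A$ to the vector $\psi_\ell$. Since $(\hat A-\tau_\ell)\psi_\ell=(\hat A-A)\psi_\ell$, this gives
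\[
\|(\varphi(\hat A)-\varphi(\tau_\ell))\psi_\ell\|_\HH\lesssim\|B^{-1/2}(\hat A-\tau_\ell)\psi_\ell\|_\HH\le\sqrt\gamma\,|(\hat A-A)\psi_\ell|_-.
\]
Sum against the absolute values of the coefficients of $u$. By the second inequality in \eqref{cs} and by \eqref{trunc}, we get $\|\varphi(\hat A)u-\varphi(A)u\|_\HH\lesssim\sqrt\gamma\,W$. Also,
\[
\|\varphi(A)u\|_\HH^2=\lambda^{2r}\sum_{\tau_\ell\ge\lambda}\frac{\tau_\ell+\lambda}{\tau_\ell}\,\frac{\tau_\ell^{2\alpha}}{(\tau_\ell+\lambda)^{2r}}\,h_\ell^2\le2a^{2(\alpha-r)}R^2\lambda^{2r}.
\]
Therefore
\begin{equation}\label{resid}
\|B^{1/2}r_\lambda(\hat A)u\|_\HH\lesssim\|\varphi(\hat A)u\|_\HH\lesssim\sqrt\gamma\,W+\lambda^r.
\end{equation}

\emph{Combining the bounds.} We have
\[
g_\lambda(\hat A)V-u=g_\lambda(\hat A)(V-\hat Au)-r_\lambda(\hat A)u,
\]
and $B^{1/2}g_\lambda(\hat A)B^{1/2}$ has norm $\lesssim1$ by \eqref{filter}. Thus \eqref{compare} and \eqref{resid} give
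\[
|g_\lambda(\hat A)V-u|_+\lesssim\gamma\big(|V-\hat Au|_-+W+\lambda^r\big).
\]
Finally, $|V-\hat Au|_-\lesssim|V-Au|_-+W$ by \eqref{cs} and \eqref{trunc}.
\end{proof}

\begin{lemma}\label{lem:var}
There is a function $\omega\ge0$ on $T^d$ with $\int\omega\lesssim s_d^2$ such that \eqref{var} holds for every response with essentially bounded $q$.
\end{lemma}

\begin{proof}
Put $U_{iJ}^\ell=z(X_i,t_{iJ},\epsilon_{iJ})\psi_\ell(t_{iJ})$. Different curves are independent, so
\[
\E|V-\E V|_-^2=\frac1{n^2}\sum_iv_i^2\sum_{J,J'}\sum_\ell p_\ell\operatorname{Cov}(U_{iJ}^\ell,U_{iJ'}^\ell).
\]
Fix $i,J,J'$. Let $\mathcal G$ be generated by $X_i$ and those $(t_{ij},\epsilon_{ij})$ whose index $j$ occurs in both $J$ and $J'$. Given $\mathcal G$, the variables $U_{iJ}^\ell$ and $U_{iJ'}^\ell$ are independent. Their covariance is therefore that of their conditional means, and the sum over $\ell$ is at most $\frac12(Q_J+Q_{J'})$, where
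\[
Q_J=\sum_\ell p_\ell\operatorname{Var}\E[U_{iJ}^\ell\mid\mathcal G].
\]

\emph{No shared index} ($m_i^{\underline{2d}}$ pairs). The conditional mean is $\langle F,\psi_\ell\rangle$. By Bessel's inequality, $Q_J\le\E\|F-f\|^2$.

\emph{All indices shared} ($d!\,m_i^{\underline d}$ pairs). Bounding variances by second moments gives $Q_J\le\int q\,\mathcal N$, where $\mathcal N=\sum_\ell p_\ell\psi_\ell^2$.

\emph{Exactly one shared index, $d=2$} ($4m_i^{\underline3}$ pairs). Suppose the shared index $j$ comes first in $J$. Let $\zeta(t)$ be the average of $z(X_i,(t_{ij},t),(\epsilon_{ij},\epsilon'))$ over the second error $\epsilon'$. For $\ell=(\beta,\beta')$ the conditional mean is $\psi_\beta(t_{ij})\langle\zeta,\psi_{\beta'}\rangle$. Put $\mathcal L=\sum_\beta p_{(\beta,1)}\psi_\beta^2$. Since $p_{(\beta,\beta')}\le p_{(\beta,1)}$, Bessel's inequality in $\beta'$ and then Cauchy--Schwarz in $\epsilon'$ give
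\[
Q_J\le\E\big[\mathcal L(t_{ij})\|\zeta\|^2\big]\le\iint q(s,t)\mathcal L(s)\,ds\,dt.
\]
If $j$ comes second in $J$, the same holds with $\mathcal L(t)$.

Thus \eqref{var} holds with
\[
\omega=S_1\mathcal N\quad(d=1),\qquad\omega(s,t)=2S_2\mathcal N(s,t)+4S_3\big(\mathcal L(s)+\mathcal L(t)\big)\quad(d=2).
\]
To integrate $\omega$, note that $\sum_{\beta\ge1}\min\{1,x\beta^{-b}\}\lesssim\min\{x^{1/b},x\}$ for $x>0$. Hence $\int\mathcal N\lesssim\lambda^{-1/b}$ for $d=1$. For $d=2$ we get $\int\mathcal L\lesssim\lambda^{-1/b}$ and, splitting the sum at $\beta'=\lambda^{-1/b}$,
\[
\int\mathcal N\lesssim\sum_{\beta'\ge1}\min\Big\{\frac{\lambda^{-1/b}}{\beta'},\frac{\lambda^{-1}}{(\beta')^{b}}\Big\}\lesssim\lambda^{-1/b}\log(e+1/\lambda).\qedhere
\]
\end{proof}

\section{Technical Results}\label{app:ex}
This appendix is not used in the proofs. It explains why \eqref{meanrate} and \eqref{covrate} are stated with conditions.

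\begin{prop}
There is a model satisfying Assumptions 1--7 of \cite{GS} in which
\begin{enumerate}
\item[(i)] \eqref{meanrate} fails along a sequence of sample sizes and regularization parameters;
\item[(ii)] \eqref{covrate} fails along such a sequence, although $s_2=o(\lambda^{\theta_1})$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $T=[0,1]$, $X=0$, $m_i=2$, $w_i=v_i=\frac12$ and $\alpha=\alpha_1=\frac12$. Let the errors be fair signs, and take $g_\lambda(x)=(x+\lambda)^{-1}$. Then $S_1=S_2=1/(2n)$ and $S_3=S_4=0$.

Choose disjoint intervals $I_\ell\subset T$ of length $\ell^{-20}/2$. Choose continuous functions $0\le\phi_\ell\le1/\ell$, supported in $I_\ell$, with $\phi_\ell=1/\ell$ on a subinterval $I_\ell^+$ and $\phi_\ell=\ell^{-5}$ on a subinterval $I_\ell^-$, each of length $|I_\ell|/3$. The kernel $k(s,t)=\sum_\ell\phi_\ell(s)\phi_\ell(t)$ is continuous and has eigenvalues $\|\phi_\ell\|^2\asymp\ell^{-22}$, so $b=b_1=22$. The $\phi_\ell$ form an orthonormal basis of its RKHS. Because their supports are disjoint, the two empirical operators are diagonal in the bases $(\phi_\ell)$ and $(\phi_\ell\otimes\phi_{\ell'})$. Let $j\to\infty$ through the integers, with
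\[
n=j^{20},\qquad\eta=j^{-30}/2,\qquad\lambda=j^{-19}.
\]

(i) We have $\hat\mu_\eta=\sum_\ell c_\ell\phi_\ell$, where, with sums over the $2n$ observations $(t,\epsilon)$,
\[
c_\ell=\frac{\sum\epsilon\,\phi_\ell(t)}{\sum\phi_\ell(t)^2+j^{-10}}.
\]
Let $E$ be the event that exactly one location falls in $I_j$ and that it lies in $I_j^-$. Then $\mathbb P(E)=\frac13(1-\frac1{2n})^{2n-1}\ge\frac1{3e}$. On $E$ we have $|c_j|=j^5/2$, so $\|\hat\mu_\eta\|\gtrsim j^{-6}$. But the right side of \eqref{meanrate} at the parameter $\eta$ is $O(j^{-9})$.

(ii) Let $N_\ell$ be the number of locations in $I_\ell^+$. Given the locations, the second moment of $c_\ell$ is at most $(N_\ell\ell^{-2}+j^{-10})^{-1}$. This is at most $j^{10}$ for all $\ell$, and at most $j^{10}/(N_\ell+1)$ for $\ell\le j$. As $N_\ell$ is binomial, $\E(N_\ell+1)^{-1}\le(2n|I_\ell^+|)^{-1}=3\ell^{20}/n$. Hence
\[
\E\|\hat\mu_\eta\|^2\lesssim j^{10}\Big(\frac1n\sum_{\ell\le j}\ell^{-2}+\sum_{\ell>j}\ell^{-22}\Big)\lesssim j^{-10}.
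\]
Also $s_2^2\asymp j^{-20+19/22}\log j=o(\lambda)$. So the right side of \eqref{covrate} is $\lesssim_p j^{-19/2}$.

With probability bounded away from zero, $E$ occurs and the second sample has the following three properties. Exactly one location $s$ falls in $I_j$, and it lies in $I_j^+$. The other location $t$ on that curve lies in $I_1^+$. The error $\epsilon'$ at $t$ satisfies $\epsilon'\hat\mu_\eta(t)\le0$.

On this event $|\hat\mu_\eta(s)|=j^4/2$ and $|\epsilon'-\hat\mu_\eta(t)|\ge1$. The coefficient of $\phi_j\otimes\phi_1$ in $\hat C_{\eta,\lambda}$ thus has absolute value at least
\[
\frac{(j^4/2-1)\,j^{-1}}{j^{-2}+2n\lambda}\gtrsim j^2.
\]
Therefore $\|\hat C_{\eta,\lambda}-C_0\|\gtrsim j^2\|\phi_j\|\asymp j^{-9}$ on this event, and \eqref{covrate} fails.
\end{proof}

\end{document}
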